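# OPTIMAL ITERATIONS FOR A POSITIVE MINIMAL DISPLACEMENT IN SPACES OF HYPERBOLIC TYPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that a nonexpansive mapping on a Goebel–Kirk space of hyperbolic type attains its minimal displacement $r>0$ within distance $D$ of the initial point. We compare all procedures that form new points by $n$ evaluations of the mapping and any number of convex combinations. Krasnoselski's midpoint iteration approaches $r$ with the optimal worst-case order $n^{-1/2}$, and if $r\ge 9000D$ its worst-case error is exactly the least possible, for every $n$. Exact optimality requires some restriction on $r/D$.

AMS subject classification: Primary 47H09; secondary 47J26, 60G50.

**1. Iterations in spaces of hyperbolic type.** Let $(X,d)$ be a metric space with a mapping $W:X\times X\times[0,1]\to X$ such that

- (W1) $d(z,W(x,y,t))\le(1-t)d(z,x)+t\,d(z,y)$;
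- (W2) $d(W(x,y,s),W(x,y,t))=|s-t|\,d(x,y)$;
- (W3) $W(x,y,t)=W(y,x,1-t)$.

These are the *spaces of hyperbolic type* of Goebel and Kirk [8], axiomatized as in [12]. Condition (W1) alone defines Takahashi's convex metric spaces [20]. Let $p:X\to X$ be nonexpansive, with minimal displacement $r(p):=\inf_x d(x,px)$. The Krasnoselski–Mann iteration is

$$x_{n+1}:=W(x_n,px_n,t_n),\qquad t_n\in[0,1].\tag{1}$$

The choice $t_n\equiv\frac12$ is Krasnoselski's *midpoint iteration* [15].

Borwein, Reich and Shafrir [2] proved that in normed spaces $d(x_n,px_n)\to r(p)$ when $\sum t_n=\infty$ and $\limsup t_n<1$. They note that their comparison of two orbits uses more structure than that of [8]. Accordingly they extend the theorem to the narrower class of spaces in [18], where one also has

- (W4) $d(W(x,y,t),W(x',y',t))\le(1-t)d(x,x')+t\,d(y,y')$.

Under (W4), however, (1) is not the fastest way to approach $r(p)$: Halpern's iteration does better by an order of magnitude (Example 10(c)). We ask what happens without (W4). *Can a positive minimal displacement still be approached, and what is the best way to do so?*

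A *scheme* is a finite list of instructions producing points $u_0=x_0,u_1,\dots,u_K$. Instruction $v$ is either an *evaluation* $u_v=pu_{v'}$ or an *average* $u_v=W(u_{v'},u_{v''},t)$, where $v',v''<v$. Let $\mathcal G_n(x_0)$ be the set of outputs $u_K$ of schemes with at most $n$ evaluations. Any procedure that forms its points by these two operations, and evaluates $p$ at most $n$ times, ends in $\mathcal G_n(x_0)$. This is so even if it is adaptive or random, or chooses its instructions with full knowledge of $p$. For $r,D>0$ put

$$\mathcal E_n(r,D):=\sup\ \inf_{x\in\mathcal G_n(x_0)}\big(d(x,px)-r\big).$$

The supremum is over all $X$ of hyperbolic type, and all $p$ and $x_0$ such that $r(p)=r$ is attained within distance $D$ of $x_0$. We prove that

$$\kappa_n\min\{D,\,r/9000\}\le\mathcal E_n(r,D)\le\kappa_nD,\qquad \kappa_n:=\frac{2}{4^n}\binom{2n+1}{n}\sim\frac4{\sqrt{\pi n}}.\tag{2}$$

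The upper bound is guaranteed by the midpoint iteration. The lower bound, which is our main result, comes from a single isometry that serves for all $n$.

Quantitative forms of the theorem of [2], with exponential bounds, are due to Kohlenbach [11] and to Kohlenbach and Leuştean [13]. On bounded convex sets in normed spaces, where $r(p)=0$, the rate $n^{-1/2}$ was found by Baillon and Bruck [1] and extended to general steps by Cominetti, Soto and Vaisman [4]. Foglia and Colao [6] observed that the argument of [4] carries over to geodesic spaces satisfying (W1), and our upper bound adapts that argument. Lower bounds of order $n^{-1/2}$ for iteration (1) itself appear in [3], [5]. The lower bounds for general schemes in [5], [16], [17] have order $1/n$, which is the correct order under (W4).

We attach a system of coalescing random paths to each scheme, in the spirit of the duality for the voter model [9]. A *site* is a pair $(v,h)$ with $0\le v\le K$ and $h\in\mathbb Z$. Draw one arrow from each site with $v\ge1$, independently for different sites.

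- If $v$ is an evaluation, the arrow goes to $(v',h+1)$.
- If $v$ is an average with weight $t$, it goes to $(v',h)$ with probability $1-t$ and to $(v'',h)$ with probability $t$.

The path from $(v,h)$ ends at a site $(0,\Phi(v,h))$, and $\Phi(v,h)\ge h$. The family $\{\Phi(v,h+1)-1\}$ has the same law as $\{\Phi(v,h)\}$. Hence the variables $Z^k:=\Phi(K,k)-\Phi(K,0)$ satisfy

$$\mathbb EZ^1=1,\qquad \mathbb E(Z^2)^-\le2\,\mathbb E(Z^1)^-,\tag{3}$$

where $y^-:=\max\{-y,0\}$.

Given independent, bounded, symmetric, integer-valued steps $b_1,\dots,b_L$, write $S_l:=b_1+\dots+b_l$ and $\Pi_l(\theta):=\prod_{i\le l}\mathbb E\cos(b_i\theta)$. Let $\zeta^k_l$ be the walk $k+S_l$ stopped at its first visit to $0$. It is not stopped when it jumps over $0$. Throughout, $d\mu:=\pi^{-1}(1+\cos\theta)\,d\theta$ on $[0,\pi]$.

LEMMA 1. (a) *For integers $k,y\ge1$,*

$$\mathbb P(\zeta^k_l=y)-\mathbb P(\zeta^k_l=-y)=\frac2\pi\int_0^\pi\sin(y\theta)\sin(k\theta)\,\Pi_l(\theta)\,d\theta.\tag{4}$$

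*Moreover,*

$$\mathbb P(\zeta^1_L>0)-\mathbb P(\zeta^1_L<0)=\int\Pi_L\,d\mu.\tag{5}$$

(b) *For each scheme there are independent, identically distributed random subsets $A,A'$ of its set of evaluations, and a random finite sequence $a=(a_1,\dots,a_L)$ of nonnegative integers, with the following properties. First, $\sum a_l\le|A\triangle A'|$. Second, for each $k\ge1$, $Z^k$ has the law of $\zeta^k_L$ for the walk whose steps, given $a$, are $\pm a_l$ with independent fair signs.*

PROOF. (a) After a visit to $0$ the unstopped walk is symmetric. So the left side of (4) equals $\mathbb P(S_l=y-k)-\mathbb P(S_l=y+k)$, and Fourier inversion gives (4). Summing these differences over $y$, with $k=1$ and $l=L$, gives $\mathbb P(S_L=0)+\mathbb P(S_L=1)$. This is (5).

(b) Reveal the paths from $(K,k)$ and $(K,0)$ by always advancing the one with the larger first coordinate, or both if these coordinates agree. Until they occupy the same site, every arrow consulted is new, so they move independently. Afterwards they coincide.

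Now let $\gamma,\gamma'$ be independent copies of the sequence of first coordinates along the path from $(K,0)$. Let $A,A'$ be the sets of evaluations on them, and let $K=v_0>v_1>\dots>v_L=0$ be their common terms. Put

$$b_l:=|A\cap(v_l,v_{l-1}]|-|A'\cap(v_l,v_{l-1}]|,\qquad a_l:=|b_l|.$$

Then $\sum a_l\le|A\triangle A'|$. By the preceding paragraph, $Z^k$ has the law of the final value of $k+b_1+\dots+b_l$ stopped at $0$.

Exchange the portions of $\gamma$ and $\gamma'$ between $v_{l-1}$ and $v_l$. This preserves the probability of the pair and its common terms. It reverses the sign of $b_l$ and leaves the other steps unchanged. Thus, given $a$, the signs of the nonzero steps are independent and fair. ∎

The next inequality extends the "fox and hare" recursion of [4] to arbitrary schemes and to positive displacement.

PROPOSITION 2. *Assume (W1), fix a scheme, and let $D,\rho\ge0$ satisfy*

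$$d(x_0,pu_w)\le2D+\rho\,\mathbb E\Phi(w,1)\qquad(0\le w\le K).\tag{6}$$

*Then*

$$d(u_K,pu_K)\le\rho+2D\,\mathbb P(Z^1\ne0)+2\rho\,\mathbb E(Z^1)^-.\tag{7}$$

*Condition (6) holds whenever some $z$ has $d(x_0,z)\le D$ and $d(z,pz)\le\rho$.*

PROOF. Let $\varphi(0):=0$ and $\varphi(j):=2D+\rho|j|$ for $j\ne0$. By (3), the right side of (7) is $\mathbb E\varphi(Z^1)$. We show by induction on $v+w$ that

$$d(u_v,p^ku_w)\le\mathbb E\varphi\big(\Phi(w,k)-\Phi(v,0)\big)\qquad(k=0,1).\tag{8}$$

When $k=0$ the case $v=w$ is trivial, and by symmetry we may suppose $v>w$. So if $v=0$, then $k=1$, and (8) is (6) because $\Phi(w,1)\ge1$.

Suppose $v$ is an average. The arrow at $(v,0)$ cannot be used by the paths from $(w,k)$, $(v',0)$ or $(v'',0)$. The right side of (8) is therefore the corresponding convex combination of the right sides for $v'$ and $v''$, and (W1) applies.

Suppose $v$ is an evaluation, so that $u_v=pu_{v'}$ and $\Phi(v,0)=\Phi(v',1)$. If $k=0$, then (8) is the inductive hypothesis for $d(u_w,pu_{v'})$. If $k=1$, use $d(pu_{v'},pu_w)\le d(u_{v'},u_w)$, the inductive hypothesis and the shift invariance of $\Phi$. This proves (8), and hence (7).

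Finally, $d(z,pu)\le\rho+d(z,u)$ for all $u$. Together with (W1), this gives $d(z,u_w)\le D+\rho\,\mathbb E\Phi(w,0)$ by induction, and (6) follows. ∎

**2. The main estimates.** We first show that the theorem of [2] does not need (W4).

THEOREM 3. *Assume (W1), let $\{x_n\}$ be given by (1), and put $\sigma_n:=\sum_{i<n}t_i(1-t_i)$. For every $z\in X$,*

$$d(x_n,px_n)\le d(z,pz)+2P_n\,d(x_0,z),\tag{9}$$

*where*

$$P_n:=\int\prod_{i<n}\Big(1-4t_i(1-t_i)\sin^2\frac\theta2\Big)d\mu\le\frac1{\sqrt{\pi\sigma_n}}.$$

*In particular $d(x_n,px_n)\to r(p)$ if $\sigma_n\to\infty$. For the midpoint iteration, $2P_n=\kappa_n$.*

PROOF. In the scheme (1), every path passes through the instructions for $x_n,x_{n-1},\dots,x_0$. Thus $Z^1$ is the final value of a stopped walk with independent steps, indexed by $i=n-1,\dots,0$. Step $i$ takes each of the values $\pm1$ with probability $t_i(1-t_i)$, and is otherwise $0$. Hence $Z^1\ge0$, and (5) gives $\mathbb P(Z^1\ne0)=P_n$. Now (9) follows from Proposition 2.

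The bound on $P_n$ is due to [4]. It also follows from the substitution $s=\sin(\theta/2)$:

$$P_n=\frac4\pi\int_0^1\sqrt{1-s^2}\,\prod_{i<n}\big(1-4t_i(1-t_i)s^2\big)\,ds\le\frac4\pi\int_0^\infty e^{-4\sigma_ns^2}ds=\frac1{\sqrt{\pi\sigma_n}}.$$

Convergence follows on letting $n\to\infty$ and then taking the infimum over $z$. For $t_i\equiv\frac12$ we have

$$P_n=\int\Big(\frac{1+\cos\theta}2\Big)^nd\mu=\frac2\pi\int_0^\pi\cos^{2n+2}\frac\theta2\,d\theta=\frac{\kappa_n}2.\qquad∎\tag{10}$$

For the lower bound we construct a space in which (7) is an equality.

LEMMA 4. *Let $r,D>0$. There are a complete space $X$ of hyperbolic type, a surjective isometry $p$ of $X$, and points $x_0,z$ with $d(x_0,z)=D$ and $d(z,pz)=r(p)=r$, with the following property. For every $n$ and every $x\in\mathcal G_n(x_0)$, some scheme with at most $n$ evaluations satisfies*

$$d(x,px)=r+2D\,\mathbb P(Z^1\ne0)+2r\,\mathbb E(Z^1)^-.\tag{11}$$

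PROOF. *The space.* Place points $z_k$ ($k\in\mathbb Z$) on a line at spacing $r$, and attach to $z_k$ an edge of length $D$ with tip $e_k$. Let $Y:=\{z_k,e_k:k\in\mathbb Z\}$ carry the tree metric, and let $\tau$ be the isometry of $Y$ that raises each index by one.

Let $I:=\omega_1\times\mathbb R$, where $\omega_1$ is the first uncountable ordinal. Give $\Omega:=[0,1]^{I\times\mathbb Z}$ the product of the Lebesgue measures. Denote its coordinates by $\xi_{i,h}$, and define the shift $T$ by $\xi_{i,h}\circ T=\xi_{i,h+1}$. The space $L^1(\Omega;Y)$, with $d(U,V):=\mathbb E\,d_Y(U,V)$, is complete. The mapping $pU:=\tau\circ U\circ T$ is a surjective isometry of it. Write $[U,V,t;\xi]$ for the variable that equals $V$ when $\xi<t$ and $U$ otherwise.

We define increasing subsets $X_\alpha$ for $\alpha<\omega_1$. Let $X_0$ consist of the constants. Given $X_\alpha$, consider each unordered pair of distinct points of $X_\alpha$ that has not yet been joined. Choose for it an ordering $(U,V)$ and a label $i\in\{\alpha\}\times\mathbb R$, with different labels for different pairs. Join the pair by setting

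$$W(U,V,t)=W(V,U,1-t):=[U,V,t;\xi_{i,0}].$$

Form $X_{\alpha+1}$ by adjoining all the points

$$p^hW(U,V,t)=[p^hU,p^hV,t;\xi_{i,h}]\qquad(h\in\mathbb Z,\ 0\le t\le1).$$

At a limit ordinal, take the closure of the union of the earlier sets.

By induction, $X_\alpha$ has at most continuum many points, $pX_\alpha=X_\alpha$, and the members of $X_\alpha$ depend only on labels from stages before $\alpha$. Let $X:=\bigcup X_\alpha$ and $W(U,U,t):=U$. Every sequence in $X$ lies in some $X_\alpha$, so $X$ is complete.

*The axioms.* Condition (W3) holds by definition, and (W2) holds because $\xi_{i,0}$ is independent of $(U,V)$. For (W1), fix a pair $(U,V)$ joined at stage $\alpha$ with label $i$. Let $Q:=W(U,V,t)$ and

$$\psi(R):=(1-t)d(R,U)+t\,d(R,V)-d(R,Q).$$

Let $R\in X_{\alpha+1}$. If $R$ does not depend on $\xi_{i,0}$, then $\psi(R)=0$. Otherwise $R=W(U,V,s)$ for some $s$, and

$$\psi(R)=\big((1-t)s+t(1-s)-|s-t|\big)d(U,V)\ge0.$$

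A point adjoined at a later successor stage has the form $R=[R_1,R_2,s;\xi]$, where $R_1,R_2$ are earlier points and $\xi$ is independent of $(R_1,R_2,U,V,Q)$. Hence $\psi(R)=(1-s)\psi(R_1)+s\psi(R_2)$. Since $\psi$ is continuous, transfinite induction gives $\psi\ge0$ on $X$.

Take $x_0:=e_0$ and $z:=z_0$. Then $d(x_0,z)=D$ and $d(z,pz)=r$. The mean index of $pU$ exceeds that of $U$ by one, so $d(U,pU)\ge r$ for all $U$. Thus $r(p)=r$.

*The identity.* Take a scheme producing $x$. We may delete repetitions, so that its points $u_v$ are distinct. By induction on $v$,

$$p^hu_v=e_{\Phi(v,h)},$$

where the arrow at an averaging site $(v,h)$ is read from $\xi_{i,h}$, and $i$ is the label of the pair being averaged. If no pair is averaged twice, these arrows are independent. Since $d_Y(e_j,e_k)=2D+r|j-k|$ for $j\neq k$, (11) then follows from (3).

Suppose instead that a pair $(U,V)$ is averaged with weights $0<s_1<\dots<s_m<1$. Move these instructions, in this order, to the place where the pair is first averaged. At height $h$ their choices between $U$ and $V$ are the indicators of $\{\xi_{i,h}<s_j\}$. Replace the $j$th of them by the instruction to average the result of the $(j-1)$th with $V$, with weight $(s_j-s_{j-1})/(1-s_{j-1})$. Here $s_0:=0$, and the zeroth result is $U$.

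Give the new scheme independent arrows. At a fixed height, consider the indicator that a path entering this block at its $j$th instruction leaves it for $V$. It is nondecreasing in $j$ and has mean $s_j$. These two properties determine the joint law of the indicators, so that law is the same as before. Different heights and different pairs remain independent. Treating every pair in this way therefore preserves both the law of $\Phi$ and the number of evaluations. On discarding the instructions after the one that represents $x$, we obtain (11). ∎

It remains to bound the right side of (11) from below. Put

$$F(m):=\int\cos^m\theta\,d\mu.$$

By (5), $F(m)$ is the probability that a simple random walk from $1$ avoids $0$ for $m$ steps. In particular $F$ is nonincreasing. A walk with longer steps of the same total length may hit $0$ more often. The next lemma shows that it must pay for this by jumping over $0$, when started either from $1$ or from $2$.

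LEMMA 5. *Let $a_1,\dots,a_L$ be nonnegative integers, and let the steps be $\pm a_l$ with independent fair signs. Then*

$$\mathbb P(\zeta^1_L\ne0)+4500\Big(\mathbb E(\zeta^1_L)^-+\tfrac12\mathbb E(\zeta^2_L)^-\Big)\ge F(a_1+\dots+a_L).$$

PROOF. Write $c:=\cos\theta$ and

$$m_l:=1+\sum_{i\le l}a_i,\qquad J_l:=\sum_{i\le l}\binom{a_i}2,\qquad G_l:=\mathbb E(\zeta^1_l)^-+\tfrac12\mathbb E(\zeta^2_l)^-.$$

We begin with two elementary estimates. The integrals $I_\nu:=\int|c|^\nu d\mu=\pi^{-1}\int_0^\pi|c|^\nu d\theta$ satisfy $I_0=1$, $I_1=2/\pi$ and $I_{\nu+2}=\frac{\nu+1}{\nu+2}I_\nu$. Hence $I_\nu\le(\nu+1)^{-1/2}$, and

$$\begin{aligned}\int\sin^2\theta\,|c|^\nu d\mu&=\frac{I_\nu}{\nu+2}\le(\nu+1)^{-3/2},\\ \int\sin^4\theta\,|c|^\nu d\mu&=\frac{3I_\nu}{(\nu+2)(\nu+4)}\le3(\nu+1)^{-5/2}.\end{aligned}\tag{12}$$

Next, $c\cos(a\theta)-\cos((a+1)\theta)=\sin\theta\sin(a\theta)$ gives $|c^a-\cos(a\theta)|\le\binom a2\sin^2\theta$ by induction. Let $\nu_l$ be the number of $i\le l$ with $a_i=1$. Comparing products factor by factor, and using $a\le2\binom a2$ for $a\ge2$, we get

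$$|\Pi_l-c^{m_l-1}|\le J_l\sin^2\theta\,|c|^{\nu_l},\qquad\nu_l+1\ge m_l-2J_l.\tag{13}$$

We now estimate the increments of $G_l$. Conditioning on $\zeta_l^k$ gives

$$\mathbb E(\zeta^k_{l+1})^--\mathbb E(\zeta^k_l)^-=\frac12\sum_{0<|y|<a_{l+1}}(a_{l+1}-|y|)\,\mathbb P(\zeta^k_l=y).$$

In particular $G_l$ is nondecreasing. Let $j$ be an integer with $1\le j\le a_{l+1}/2$. The last sum is at least the sum of the left sides of (4) over $y=1,3,\dots,2j-1$. Since

$$\sin\theta+\tfrac12\sin2\theta=(1+c)\sin\theta,\qquad\sin\theta\sum_{i=1}^j\sin((2i-1)\theta)=\sin^2(j\theta),$$

it follows that

$$G_{l+1}-G_l\ge\int\sin^2(j\theta)\,\Pi_l\,d\mu.\tag{14}$$

Write $m:=m_l$, and suppose that $J_l\le m/100$ and $j^2\le m$. Of the two powers in $c^{m-1}(1+c)$, only the even one contributes to an integral against $\sin^2(j\theta)$ over $[0,\pi]$. On $[0,m^{-1/2}]$ we have $\sin(j\theta)\ge\frac56j\theta$ and $c^m\ge1-m\theta^2/2$. Hence

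$$\int\sin^2(j\theta)\,c^{m-1}d\mu\ge\frac2\pi\int_0^{m^{-1/2}}\frac{25}{36}j^2\theta^2\Big(1-\frac{m\theta^2}2\Big)d\theta=\frac{35}{108\pi}\,\frac{j^2}{m^{3/2}}\ge\frac{j^2}{10\,m^{3/2}}.$$

By (12), (13) and $\sin^2(j\theta)\le j^2\sin^2\theta$, replacing $c^{m-1}$ by $\Pi_l$ changes the integral by at most

$$3j^2J_l\,(0.98m)^{-5/2}\le\frac{j^2}{30\,m^{3/2}}.$$

So (14) gives $G_{l+1}-G_l\ge j^2m^{-3/2}/15$. If $a_{l+1}\ge2$, take $j:=\min\{\lfloor a_{l+1}/2\rfloor,\lfloor\sqrt m\rfloor\}$, for which $3j^2\ge\min\{\binom{a_{l+1}}2,m\}$. We conclude that

$$G_{l+1}-G_l\ge\frac{\min\{J_{l+1}-J_l,\ m_l\}}{45\,m_l^{3/2}}\qquad\text{whenever }J_l\le\frac{m_l}{100}.\tag{15}$$

This also holds, trivially, when $a_{l+1}\le1$.

If $4500\,G_L\ge m_L^{-1/2}$, the lemma follows from $F(m_L-1)\le I_{m_L-1}\le m_L^{-1/2}$. Suppose then that $4500\,G_L<m_L^{-1/2}$. We claim that

$$J_l\le45\,G_l\,m_l^{3/2}\qquad(0\le l\le L).\tag{16}$$

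This is clear for $l=0$. If it holds for $l$, then $J_l\le m_l/100$, so (15) applies. The minimum in (15) cannot be $m_l$, since that would give $G_L\ge m_L^{-1/2}/45$. Thus $J_{l+1}-J_l\le45(G_{l+1}-G_l)m_l^{3/2}$, which proves (16) for $l+1$.

In particular $J_L\le m_L/100$. Now (5), (12), (13) and (16) yield

$$\mathbb P(\zeta^1_L\ne0)\ge\int\Pi_L\,d\mu\ge F(m_L-1)-J_L(0.98m_L)^{-3/2}\ge F(m_L-1)-47\,G_L.\qquad∎$$

The weight $\frac12$ is singled out by a standard positive-definiteness argument on the discrete cube.

LEMMA 6. *If $A,A'$ are independent, identically distributed random subsets of an $n$-element set, then $\mathbb EF(|A\triangle A'|)\ge\kappa_n/2$.*

PROOF. Let $\chi_i:=-1$ if $i\in A$ and $\chi_i:=1$ otherwise, and define $\chi_i'$ from $A'$ in the same way. For $|c|\le1$,

$$c^{|A\triangle A'|}=\prod_i\Big(\frac{1+c}2+\frac{1-c}2\chi_i\chi_i'\Big).$$

Expanding over the subsets $B$ of the $n$-element set, we find

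$$\mathbb E\,c^{|A\triangle A'|}=\sum_B\Big(\frac{1+c}2\Big)^{n-|B|}\Big(\frac{1-c}2\Big)^{|B|}\Big(\mathbb E\prod_{i\in B}\chi_i\Big)^2\ge\Big(\frac{1+c}2\Big)^n.$$

Put $c=\cos\theta$, integrate against $\mu$, and use (10). ∎

THEOREM 7. *Let $r,D>0$, and let $X,p,x_0$ be as in Lemma 4. For every $n\ge0$ and every $x\in\mathcal G_n(x_0)$,*

$$d(x,px)\ge r+\kappa_n\min\{D,\,r/9000\}.$$

*Consequently (2) holds. If $r\ge9000D$, then $\mathcal E_n(r,D)=\kappa_nD$, and in this space the $n$th midpoint iterate minimizes $d(x,px)$ over $\mathcal G_n(x_0)$, for every $n$.*

PROOF. Take the scheme provided by Lemma 4, and take $a,A,A'$ as in Lemma 1(b). We may regard $A$ and $A'$ as subsets of a set with exactly $n$ elements. Apply Lemma 5 conditionally on $a$. By (3), the monotonicity of $F$ and Lemma 6,

$$\begin{aligned}\mathbb P(Z^1\ne0)+9000\,\mathbb E(Z^1)^-&\ge\mathbb P(Z^1\ne0)+4500\Big(\mathbb E(Z^1)^-+\tfrac12\mathbb E(Z^2)^-\Big)\\&\ge\mathbb EF\Big(\sum a_l\Big)\ge\mathbb EF(|A\triangle A'|)\ge\frac{\kappa_n}2.\end{aligned}$$

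Multiply by $2\min\{D,r/9000\}$ and use (11). The remaining assertions follow on comparing this with Theorem 3. ∎

We have not tried to optimize the number $9000$. The lower bound concerns procedures that use the given mapping $W$, and we do not claim it for the subclass of uniquely geodesic spaces.

**3. Two corollaries and some examples.** The first corollary states the optimality in a form that involves no ratio $r/D$.

COROLLARY 8. *Fix $n$. Then $\kappa_n$ is the least constant $\kappa$ with the following property: for every space of hyperbolic type, every nonexpansive $p$ and all $x_0,z$, some $x\in\mathcal G_n(x_0)$ satisfies*

$$d(x,px)\le d(z,pz)+\kappa\,d(x_0,z).$$

*For $\kappa=\kappa_n$ one may always take the $n$th midpoint iterate.*

PROOF. Combine Theorem 3 with Theorem 7 for $D=1$ and $r=9000$. ∎

The second corollary recovers the escape estimates of [2] from (W1) alone. It provides a metric substitute for the linear functional of Kohlberg and Neyman [14]. Such functions were obtained by Gaubert and Vigeral [7] and by Karlsson [10] under hypotheses of the type (W4).

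COROLLARY 9. *Assume (W1). There is a $1$-Lipschitz function $f:X\to\mathbb R$ such that, for all $x,y,t$,*

$$f(W(x,y,t))\le(1-t)f(x)+tf(y),\qquad f(px)\le f(x)-r(p).$$

*Hence $\lim d(x,p^nx)/n=r(p)$ for every $x$, and every sequence (1) satisfies $d(x_0,x_n)\ge r(p)\sum_{i<n}t_i$.*

PROOF. Let $\{x_n\}$ be a midpoint iteration, and put $r:=r(p)$ and $r_n:=d(x_n,px_n)$. By Theorem 3, $r_n\to r$. Since $d(x_n,x_{n+1})\le r_n/2$, we have $\limsup2d(x_0,x_n)/n\le r$.

Suppose this upper limit were less than some $\rho<r$. The instructions for $x_j$ and $px_j$ have $\mathbb E\Phi(w,0)\ge j/2$, and $d(x_j,px_j)$ and $d(x_j,p^2x_j)$ are bounded. So (6) would hold with this $\rho$ and with one $D$ for all $n$. Then (7) would give $r_n\le\rho+\kappa_nD\to\rho$, which is impossible. Thus the upper limit equals $r$.

For $x\in X$ put

$$\varepsilon_n(x):=r_n-2\big(d(px,x_{n+1})-d(px,x_n)\big)\ge0.$$

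By telescoping, the Cesàro means of $\varepsilon_n(x)$ tend to $0$ along a subsequence that does not depend on $x$. So a suitable $n$ makes $\varepsilon_n$ as small as we please on any given finite set. By (W1), $2d(px,x_{n+1})\le d(px,x_n)+d(x,x_n)$. Hence the functions $f_n:=d(\cdot,x_n)-d(x_0,x_n)$ satisfy

$$f_n(x)-f_n(px)\ge r-\varepsilon_n(x).$$

They are $1$-Lipschitz, convex along $W$, and pointwise bounded. By Tychonoff's theorem, some $f$ in their pointwise closure has the required properties.

It follows that $d(x,p^nx)\ge nr$, while $d(x,p^nx)\le2d(x,z)+n\,d(z,pz)$ for every $z$. This gives the limit. Finally, along any sequence (1) we have $f(x_{n+1})\le f(x_n)-t_nr$. ∎

EXAMPLE 10. (a) In the space of Lemma 4, inequality (9) is an equality for every $n$ and every choice of steps. Indeed, we may discard the steps with $t_i=0$. The mean index of $x_n$ is then strictly increasing, so no pair is averaged twice, and (11) holds for the scheme (1) itself.

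In the same space, let $\{x_n\}$ and $\{x_n^*\}$ be the midpoint iterations from $x_0$ and from $z$. They use different labels and are therefore independent. With $B_n,B_n'$ independent binomial variables with parameters $n$ and $\frac12$, we get

$$d(x_n,x_n^*)=D+r\,\mathbb E|B_n-B_n'|\sim r\sqrt{n/\pi}.$$

So two orbits can drift infinitely far apart. The comparison in Lemma 1(b) of [2] fails here, although the theorem that was deduced from it survives.

(b) Exact optimality needs some restriction on $r/D$. Take one midpoint step, then one step $x\mapsto W(x,p^2x,\frac12)$, and then eleven midpoint steps. This scheme has $14$ evaluations.

Its walk takes these steps in reverse order, so the first eleven agree with those of the midpoint iteration. After them the walk is at $y\ge1$ with probability

$$4^{-11}\Big[\binom{22}{10+y}-\binom{22}{12+y}\Big].$$

For $y=1,2,3$ these probabilities are in the ratio $7:11:11$. The probabilities of absorption during the remaining steps are as follows.

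| Scheme | $y=1$ | $y=2$ | $y=3$ | $y\ge4$ |
|---|---|---|---|---|
| midpoint | $29/64$ | $8/64$ | $1/64$ | $0$ |
| modified | $12/64$ | $16/64$ | $4/64$ | $0$ |

Since $7\cdot12+11\cdot20=304>302=7\cdot29+11\cdot9$, the modified scheme has $2\,\mathbb P(Z^1\ne0)<\kappa_{14}$. By Proposition 2, $\mathcal E_{14}(r,D)<\kappa_{14}D$ once $r/D$ is small enough.

(c) Theorem 7 has no counterpart under (W4). Consider Halpern's iteration

$$y_0:=x_0,\qquad y_n:=W(x_0,py_{n-1},\beta_n),\qquad\beta_n:=\frac n{n+2}.$$

We adapt the calculation of Sabach and Shtern [19]; for positive displacement in Hilbert space, see [17]. Let $D:=d(x_0,z)$ and $\rho:=d(z,pz)$. By induction, $d(z,y_n)\le D+\rho n/3$, so $d(x_0,py_n)\le2D+\rho(n+3)/3$. By (W2) and (W4),

$$d(y_{n+1},y_n)\le(\beta_{n+1}-\beta_n)\,d(x_0,py_n)+\beta_n\,d(y_n,y_{n-1}),$$

where the last term is absent for $n=0$. A second induction gives $d(y_n,y_{n-1})\le\rho/3+4D/(n+2)$. Therefore

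$$d(y_n,py_n)\le(1-\beta_n)\,d(x_0,py_n)+\beta_n\,d(y_{n-1},y_n)\le\rho+\frac{8D}{n+2}.$$

By Theorem 7, no choice of schemes achieves this order in all spaces of hyperbolic type.
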